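\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[4]

\def\1{{\mathbf 1}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\F{{\mathbb F}}
\def\Fc{{\mathcal F}}
\def\Gc{{\mathcal G}}
\def\Nc{{\mathcal N}}
\def\Pc{{\mathcal P}}
\def\Rc{{\mathcal R}}
\def\Wc{{\mathcal W}}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\title{The price of private observation under partial monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we consider the prediction game of Bayraktar, Ekren and Zhang, in which both players see the reward of the chosen action and the law of the reward vector. We ask what the adversary gains if he may also look privately at $d$ realized rewards in each round. With $K$ actions and $T$ rounds, we prove that the minimax regret is asymptotic to $\sqrt{\kappa_dT\log K/2}$ as $K\to\infty$ and $T/\log K\to\infty$, and we compute $\kappa_d$ in closed form for every $d$. It jumps from $\kappa_0=1$ to $\kappa_1=1+\frac23(\sqrt{8/3}-1)^{-1/2}\approx1.838$, and tends to $2$. If the adversary can also hide where he looks, a single look already gives the constant $2$. The main step is a sharp inequality for the variance that $d$ bits can explain in a random binary vector once a random coordinate is public.
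\end{abstract}

\maketitle

\section{Introduction}

In this paper, we determine how much an adversary gains from watching the outcome of his own randomization. Our starting point is the game introduced by Bayraktar, Ekren and Zhang \cite{BEZ}. In each of $T$ rounds a forecaster picks one of $K$ actions, and an adversary picks a law $a_t$ from which a vector of binary rewards is drawn. Both players then see $a_t$ and the reward of the chosen action. The game lies between \emph{prediction with expert advice}, whose minimax regret is asymptotic to $\sqrt{T\log K/2}$ (see \cite{CFHHSW,CL}), and the \emph{adversarial bandit problem}, whose regret is at least of order $\sqrt{TK}$ (see \cite{ACFS}).

For full information games, the long-time behavior of the regret is described by a parabolic equation \cite{DK}, which has been solved for up to five experts, see \cite{CD} and the references therein. In \cite{BEZ}, an analogous equation on the Wasserstein space is derived heuristically. Smooth supersolutions and subsolutions then give the asymptotic upper bound $\sqrt{2T\log K}$ and a lower bound of the same order. Comparison principles for such equations are proved in \cite{BEZ2,BEHZ}, and \cite{BEHZ} bounds the upper limit of the rescaled regret by a viscosity solution.

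These results on partial monitoring use the fact that the adversary knows no more about the realized rewards than the forecaster. His choice of $a_t$ then carries no information about the past, and the common belief is a state variable. It is natural to ask whether this assumption affects the regret. What happens if the adversary sees one more reward than the forecaster in each round, or $d$ more? In the full information game the question is empty. In the classical bandit game it is also empty, since the adversary can fix the rewards himself without disclosing them. It arises in \cite{BEZ} because the adversary must disclose whatever he decides, and can hide only what he leaves to chance.

Our main contribution is the exact leading constant for every $d$. We show that the minimax regret is asymptotic to $\sqrt{\kappa_dT\log K/2}$, where $\kappa_0=1$ and, for $d\geq1$,
\begin{align}\label{eq:kappa}
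\kappa_d=1+\frac{1-1/N}{\sqrt{1-\delta}},\qquad N=2^{d+1}-1,\qquad \delta=\frac{2}{N+\sqrt{2^dN}}.
\end{align}
Thus $\kappa_1\approx1.838$, $\kappa_2\approx1.937$ and $\kappa_d\to2$. One look raises the regret by more than $35\%$, while seeing everything multiplies it by $\sqrt2$.

Let us explain where \eqref{eq:kappa} comes from. Normalize the rewards to be $\pm1$. A reward is the sum of three orthogonal parts: its announced mean, with second moment $v$; a part learned only by the adversary, with variance $\pi$; and a remainder. The adversary can make the means he announces later follow the private parts he has seen earlier, while keeping them unpredictable. These two parts then add up coherently, and the variance per round of the total reward of an action becomes
$$(\sqrt v+\sqrt\pi)^2+(1-v-\pi)=1+2\sqrt{v\pi}.$$
To learn about many actions from $d$ looks he must correlate the rewards, but then the reward seen by the forecaster is informative as well. We prove that this conflict is governed by the sharp inequality
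\begin{align}\label{eq:intro}
\pi+(1-\delta)v\leq1-\frac1N,
\end{align}
which has two different extremizers, both built from binary simplex codes. The maximum of $1+2\sqrt{v\pi}$ under \eqref{eq:intro} is $\kappa_d$, and our adversary attains it by mixing the two.

Several ingredients have precedents. Using the private signals of one block of rounds as secret randomness in the next is a known device in repeated games \cite{GV,GT}. An informed player whose actions look like noise but are correlated with what he knows is the insider of \cite{Kyle,DM}. Repeating random rewards to increase their variance is the lower bound argument for delayed feedback \cite{WO}. Our forecaster uses multiplicative weights \cite{LW,CMS}, with a bonus for unobserved variance in the spirit of Exp3.P \cite{ACFS}. The proof of \eqref{eq:intro} starts from the trace computation behind the Welch bound \cite{Welch} and behind variance reduction by conditioning on a random coordinate \cite{BRS}. To our knowledge, the question above, the inequality \eqref{eq:intro} and the constants \eqref{eq:kappa} are new. We do not identify the limit of the rescaled regret for fixed $K$.

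The paper proceeds as follows. In Section 2, we define the game and state the results. In Section 3, we prove \eqref{eq:intro}. In Sections 4 and 5, we construct the strategies of the forecaster and of the adversary, and obtain matching bounds.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$, and $x^k$ for the $k$-th coordinate of $x\in\R^K$. The probability measures on a finite set $A$ form $\Pc(A)$. The symbol $|\cdot|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, $Id$ is the identity matrix, and $\Wc_1$ is the $1$-Wasserstein distance on $\R^K$. Let $g_K$ be the expected maximum of $K$ independent standard normal variables, so that $g_K/\sqrt{2\log K}\to1$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

For $d\geq1$, in addition to \eqref{eq:kappa}, we set
$$n=2^d-1,\qquad\lambda=\sqrt{1-\delta},\qquad\gamma=N\delta=\frac{2}{1+\sqrt{(n+1)/N}}.$$
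Then $N=2n+1$ and $1.1<\gamma<1.2$, so that $1/N<\delta<0.4$ and $3/4<\lambda<1$. Moreover,
\begin{align}\label{eq:delta}
\delta-\frac{n\delta^2}{4}=\frac1N,\qquad\text{equivalently}\qquad\gamma-1=\frac{n\gamma^2}{4N}.
\end{align}

\section{Formulation of the problem}

Fix integers $K\geq2$, $T\geq1$ and $d\geq0$. Each round $t=0,\dots,T-1$ consists of three steps.
\begin{enumerate}[(1)]
\item The forecaster chooses $b_t\in\Pc([K])$ and the adversary simultaneously chooses $a_t\in\Pc(\{0,1\}^K)$. An action $I_t\sim b_t$ and a reward vector $J_t\sim a_t$ are drawn independently.
\item Both players observe $a_t$ and $Y_t=(I_t,J_t^{I_t})$.
\item The adversary chooses a set $D_t$ of at most $d$ actions and observes $Z_t=(J_t^k)_{k\in D_t}$. The forecaster observes $D_t$, but not $Z_t$.
\end{enumerate}
A strategy specifies the choices of a player as measurable functions of his earlier observations and of an independent private random seed. Let $X_T^k=\sum_{t<T}(J_t^k-J_t^{I_t})$. The minimax regret is
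$$\Rc_d(T,K):=\inf_\beta\sup_\alpha\E^{\alpha,\beta}\Big[\max_kX_T^k\Big],$$
where $\beta$ and $\alpha$ range over the strategies of the forecaster and of the adversary. We denote by $\Rc_d^{\rm sec}(T,K)$ the same quantity in the game with \emph{secret looks}, where the forecaster does not observe $D_t$.

It is convenient to use the signed rewards $s_t^k=2J_t^k-1$, and to regard $a_t$, $Y_t$ and $Z_t$ as the law and the observations of $s_t\in\{\pm1\}^K$. With $S=\sum_{t<T}s_t$ we have
\begin{align}\label{eq:signed}
2\max_kX_T^k=\max_kS^k-\sum_{t<T}s_t^{I_t}.
\end{align}

\begin{rmk}
(i) For $d=0$ and without seeds, this is the game of \cite{BEZ} started from the Dirac mass at $0$. Our results hold with or without seeds. Indeed, our forecasters use none, and once $\beta$ is given the seed of the adversary can be fixed.

(ii) For $d\geq1$, both $a_t$ and $D_t$ may depend on $Z_0,\dots,Z_{t-1}$. The forecaster therefore cannot compute the conditional law of the past rewards without knowing $\alpha$, and the dynamic programming principle of \cite{BEZ} does not apply.
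\end{rmk}

\subsection{Main results}

\begin{thm}\label{thm:open}
Let $\kappa_0=1$, and let $\kappa_d$ be given by \eqref{eq:kappa} for $d\geq1$. For all $d$, $K$ and $T$,
\begin{align}\label{eq:upper}
\Rc_d(T,K)\leq\sqrt{\frac{\kappa_d}{2}\,T\log K}+C\log K.
\end{align}
For every fixed $d$, as $K\to\infty$ and $T/\log K\to\infty$,
$$\frac{\Rc_d(T,K)}{\sqrt{T\log K}}\longrightarrow\sqrt{\frac{\kappa_d}{2}}.$$
\end{thm}

\begin{thm}\label{thm:secret}
For all $d$, $K$ and $T$, we have $\Rc_d^{\rm sec}(T,K)\leq\sqrt{T\log K}$. As $K\to\infty$ and $T/\log K\to\infty$, uniformly in $d\geq1$,
$$\frac{\Rc^{\rm sec}_d(T,K)}{\sqrt{T\log K}}\longrightarrow1.$$
\end{thm}

Taking $d=K$ in Theorem \ref{thm:secret} covers the adversary who sees all rewards. The case $d=0$ of Theorem \ref{thm:open} needs only classical arguments, and is included for comparison.

\section{The one-round inequality}

In this section $d\geq1$, and we consider a single round. Fix $a\in\Pc(\{\pm1\}^K)$, $b\in\Pc([K])$, and a rule $D$ that assigns a set of at most $d$ actions to each element of $[K]\times\{\pm1\}$. Let $I\sim b$ and $s\sim a$ be independent, and let $Y=(I,s^I)$ and $Z=(s^k)_{k\in D(Y)}$. Define
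\begin{align}\label{eq:vpi}
\begin{aligned}
\mu^k&=\E[s^k],&\qquad v&=\sum_kb(k)(\mu^k)^2,\\
\zeta^k&=\E[s^k\,|\,Y,Z]-\E[s^k\,|\,Y],&\pi&=\sum_kb(k)\E[(\zeta^k)^2].
\end{aligned}
\end{align}

\begin{proposition}\label{prop:oneround}
For all $K$, $a$, $b$ and $D$, we have $\pi+(1-\delta)v\leq1-1/N$.
\end{proposition}

We first reduce the proposition to a statement about eigenvalues. Consider the positive semidefinite operator on $L^2(a)$ given by
$$\Sigma f=\sum_kb(k)\,\langle f,s^k-\mu^k\rangle\,(s^k-\mu^k).$$
Its trace is $1-v$. Let $\sigma_1\geq\sigma_2\geq\cdots$ be its eigenvalues, completed by zeros, and set
$$q=\sum_{l\leq n}\sigma_l,\quad r=\sum_{n<l\leq N}\sigma_l,\quad\omega=\sum_{l>N}\sigma_l,\quad F=\sum_{l\leq N}\sigma_l^2,\quad m=\frac r{n+1},\quad\rho=\sigma_{n+1}.$$
We write $\Lambda=q+r=1-v-\omega$. Note that $\sigma_N\leq m\leq\rho\leq r$, $q\geq nm$ and $Nm\leq1$. Finally, let
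$$\chi(p)=\frac{1}{(1-2p)^2}-1=\frac{4p(1-p)}{(1-2p)^2},\qquad0\leq p<\frac12.$$

\begin{lemma}\label{lem:spectral}
There exists $\ell\geq\sigma_N$ such that
\begin{align}\label{eq:spec1}
\pi\leq\Lambda-F-v\ell,
\end{align}
and such that, if $\ell<m$, then
\begin{align}\label{eq:spec2}
v\,\chi(nm)\,(\rho-\ell)\leq r(\rho-m)+\rho\,\omega.
\end{align}
\end{lemma}

\begin{proof}
Let $h_i=1-(\mu^i)^2$ and $f_i=(s^i-\mu^i)/\sqrt{h_i}$, with $f_i=0$ if $h_i=0$. Set $x_i=\langle f_i,\Sigma f_i\rangle$. Since $\Sigma=\sum_ib(i)h_i\,f_i\otimes f_i$, we have
\begin{align}\label{eq:trace1}
\sum_ib(i)h_ix_i=\Tr\Sigma^2\geq F.
\end{align}
When $h_i>0$, Jensen's inequality gives $(\rho-x_i)_+\leq\langle f_i,(\rho-\Sigma)_+f_i\rangle$. Hence
\begin{align}\label{eq:trace2}
\sum_ib(i)h_i(\rho-x_i)_+\leq\sum_l\sigma_l(\rho-\sigma_l)_+\leq r(\rho-m)+\rho\,\omega,
\end{align}
where we used $\sum_{n<l\leq N}\sigma_l^2\geq rm$.

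Fix $i$ and condition on $I=i$. The observation $Z$ divides each of the events $\{s^i=1\}$ and $\{s^i=-1\}$ into at most $2^d$ cells. For each of the two events, consider the functions in $L^2(a)$ that are supported on it, are constant on its cells, and have mean zero. They form a space of dimension at most $n$. The two spaces are orthogonal to each other and to $f_i$. Let $Q_i$ and $Q_i'$ be the projections onto them, where $Q_i'$ corresponds to an event of probability $p_i=(1-|\mu^i|)/2$. Given $I=i$ we have $\zeta^k=(Q_i+Q_i')s^k$, and so
$$\pi=\sum_ib(i)\pi_i,\qquad\pi_i:=\Tr(Q_i\Sigma)+\Tr(Q_i'\Sigma).$$
Since $|s^k|=1$, we also have $\Tr(Q_i'\Sigma)=\sum_kb(k)\|Q_i's^k\|^2\leq p_i$.

By Ky Fan's maximum principle \cite{Fan}, $\Tr(Q\Sigma)\leq\sigma_1+\dots+\sigma_j$ for every orthogonal projection $Q$ of rank at most $j$. Applying it to $Q_i+Q_i'+f_i\otimes f_i$, to $Q_i+Q_i'$ and to $Q_i$, we get
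\begin{align}\label{eq:elli}
\ell_i:=\Lambda-\pi_i\geq\max\{x_i,\ \sigma_N,\ r-p_i\}.
\end{align}
Define $\ell=v^{-1}\sum_ib(i)(\mu^i)^2\ell_i$ if $v>0$, and $\ell=m$ if $v=0$. Then $\ell\geq\sigma_N$, and by \eqref{eq:trace1}
$$\Lambda-\pi=\sum_ib(i)h_i\ell_i+v\ell\geq F+v\ell,$$
which is \eqref{eq:spec1}.

Now suppose that $\ell<m$, so that $v>0$. The function $\psi(x)=\chi((r-x)_+)\,(\rho-x)_+$ is convex on $(r-\frac12,\infty)$, being a product of nonnegative nonincreasing convex functions. If $\mu^i\neq0$, then $p_i<1/2$ and $h_i=(\mu^i)^2\chi(p_i)$. Thus \eqref{eq:elli} gives $\ell_i>r-\frac12$ and $(\mu^i)^2\psi(\ell_i)\leq h_i(\rho-x_i)_+$. By Jensen's inequality and \eqref{eq:trace2},
$$v\psi(\ell)\leq r(\rho-m)+\rho\,\omega.$$
Since $r-\ell>nm$, we have $\psi(\ell)\geq\chi(nm)(\rho-\ell)$, and \eqref{eq:spec2} follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oneround}]
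By \eqref{eq:spec1}, it suffices to prove that
$$E:=\omega+F+v\ell+\delta v\geq\frac1N.$$

\emph{Case 1: $v\leq\gamma^2/(2N)$.} Write $\sigma_N=\Lambda/N-\Delta$. By the Cauchy--Schwarz inequality, $F\geq\Lambda^2/N+\frac N{2n}\Delta^2$. Minimizing over $\Delta$ gives
$$N(F+v\sigma_N)\geq\Lambda(\Lambda+v)-\frac{nv^2}2.$$
Moreover $\Lambda(\Lambda+v)=(1-v-\omega)(1-\omega)\geq1-v-2\omega$. Therefore $NE\geq1+v(\gamma-1-nv/2)$, which is at least $1$ by \eqref{eq:delta}.

\emph{Case 2: $v\chi(nm)\geq r$.} We claim that
\begin{align}\label{eq:claim}
v\ell\geq vm-\Big(\frac12-m\Big)\omega.
\end{align}
This is clear if $\ell\geq m$. If $\ell<m$, then $m>0$ and \eqref{eq:spec2} gives $v\chi(nm)(m-\ell)\leq\rho\,\omega$. Since $\rho\leq r\leq2nm$ and $\chi(p)\geq4p/(1-2p)$, we have $\rho/\chi(nm)\leq\frac12-nm$. This proves \eqref{eq:claim}.

Using \eqref{eq:claim}, $\delta\leq\frac12$ and $F\geq q^2/n+(n+1)m^2$, we obtain
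$$E\geq F+(1-\Lambda)(m+\delta)\geq\frac{q^2}n+(1-q)m+\delta\big(1-q-(n+1)m\big).$$
For fixed $q$ the right hand side is affine in $m$, and $0\leq m\leq\min\{\frac qn,\frac{1-q}{n+1}\}$. So we only need to check the endpoints. At $m=0$, its value is
$$\frac{q^2}n+\delta(1-q)\geq\delta-\frac{n\delta^2}4=\frac1N.$$
If the other endpoint is $m=\frac{1-q}{n+1}$, the value there is $\frac{q^2}n+\frac{(1-q)^2}{n+1}\geq\frac1N$. If it is $m=\frac qn$, then $Nm\leq1$ at this point, and the value is $m+\delta(1-Nm)\geq\frac1N$ because $\delta\geq\frac1N$.

\emph{Case 3: $v>\gamma^2/(2N)$ and $v\chi(nm)<r$.} Here $m>0$. Set
$$c=\frac{n+1}n,\qquad u=1-2nm\in(0,1),\qquad y=q-nm\geq0,\qquad z=y+\omega.$$
Then $Nm=1-v-z$, $\chi(nm)=(1-u^2)/u^2$ and $r=c(1-u)/2$. It follows that
\begin{align}\label{eq:u}
Nu=1+2n(v+z),\qquad2v(1+u)<cu^2,
\end{align}
and in particular $v<c/4$. The Cauchy--Schwarz inequality, applied separately to $\sigma_1,\dots,\sigma_n$ and to $\sigma_{n+1},\dots,\sigma_{N-1}$, gives
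$$F\geq\frac{q^2}n+(n+1)m^2+c(m-\sigma_N)^2=\frac{\Lambda^2+cy^2}N+c(m-\sigma_N)^2.$$
Since $\Lambda=1-v-\omega$ and $\ell\geq\sigma_N$, we deduce that
\begin{align}\label{eq:case3}
NE-1\geq(N-2)\omega+(v+\omega)^2+cy^2-(2-\gamma)v+N\big[v\sigma_N+c(m-\sigma_N)^2\big].
\end{align}

Suppose first that $d=1$. Then $N=3$, $c=2$ and $\frac15<v<\frac12$. We claim that $z\geq\frac23v$. Otherwise \eqref{eq:u} gives $u<u_0:=\frac13+\frac{10}9v$. As $u^2/(1+u)$ is increasing, \eqref{eq:u} then also gives
$$0<u_0^2-v(1+u_0)=\frac{9-48v+10v^2}{81}.$$
This is impossible, since the last expression is convex and is negative at $v=\frac15$ and $v=\frac12$. Hence $y-\frac23v\geq-\omega$, and by convexity in $y$,
$$2y^2-vy\geq\frac29v^2+\frac53v\Big(y-\frac23v\Big)\geq\frac29v^2-\omega.$$
The bracket in \eqref{eq:case3} is at least $vm-v^2/8$. Using $3m=1-v-y-\omega$ and $\gamma>1.1$, we conclude that
$$3E-1\geq\omega+2y^2-vy+\frac v{10}-\frac38v^2\geq v\Big(\frac1{10}-\frac{11}{72}v\Big)\geq0.$$

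Suppose now that $d\geq2$. Then $N\geq7$, $c\leq\frac43$ and $\gamma>1.138$. Let $w=\sqrt{v/c}$, so that $\sqrt{0.48/N}<w<\frac12$. We claim that $z\geq0.93w$. The inequality $u^2>2w^2(1+u)$ implies $u>w^2+\sqrt2\,w$. If $z<0.93w$, then \eqref{eq:u} and $2nv=(N+1)w^2$ give
$$Nw^2+\sqrt2\,Nw<1+(N+1)w^2+0.93(N-1)w,$$
and hence
$$0.48\,Nw+w(0.93-w)<1.$$
Both terms on the left are positive. For $N\geq15$, the first exceeds $0.48\sqrt{7.2}>1$. For $N=7$ we have $0.26<w<0.5$, so the first term exceeds $0.87$ and the second exceeds $0.17$. This contradiction proves the claim. Finally, $c(z^2-y^2)\leq2c\,\omega\leq(N-2)\omega$, so \eqref{eq:case3} yields
$$NE-1\geq cz^2-(2-\gamma)v\geq(0.93^2-0.862)v\geq0.$$
This completes the proof.
\end{proof}

\section{Upper bound by corrected multiplicative weights}

In this part, we construct strategies of the forecaster. The idea is to factor the adversary's conditional expectation of $e^{\eta S^k}$ into a power of a martingale and a power of a weight that the forecaster can compute. H\"older's inequality then separates the two factors.

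Let $\Gc_t$ be the $\sigma$-field generated by the adversary's seed and his observations before round $t$, and write $\E_t=\E[\,\cdot\,|\Gc_t]$. Our forecaster uses no seed, so $a_t$, $b_t$ and the rule $Y_t\mapsto D_t$ are $\Gc_t$-measurable. Given $\Gc_t$ we are thus in the setting of Section 3, and we define $\mu_t$, $\zeta_t$, $v_t$ and $\pi_t$ by \eqref{eq:vpi}.

Let $d\geq1$, $\eta\in(0,\frac12]$ and $\varepsilon=\tanh\eta$. Consider the conjugate exponents $p=1+1/\lambda$ and $p'=1+\lambda$, and define
\begin{align*}
A_t^k&=1+\varepsilon\mu_t^k,&B_t^k&=1+\varepsilon\,\E_t[s_t^k\,|\,Y_t],\\
U_t^k&=1+\varepsilon\,\E_t[s_t^k\,|\,Y_t,Z_t],&R_t^k&=\E_t\big[(U_t^k/B_t^k)^p\,\big|\,Y_t\big].
\end{align*}
The numbers $A_t^k$, $B_t^k$ and $R_t^k$ are explicit functions of $(a_t,Y_t,D_t)$, whatever the strategy of the adversary. The forecaster can therefore play
\begin{align}\label{eq:strategy}
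b_t(k)=\frac{w_t^k}{W_t},\qquad W_t=\sum_kw_t^k,\qquad w_0^k=1,\qquad w_{t+1}^k=w_t^k\,B_t^k\,(A_t^kR_t^k)^\lambda.
\end{align}
For $d=0$ he uses $w_{t+1}^k=w_t^kB_t^k$. Compared with this plain update, \eqref{eq:strategy} overweights the announced means, and gives a bonus to the actions about which the adversary has learned something.

\begin{proposition}\label{prop:upper}
For every $d\geq0$ and every strategy of the adversary, this forecaster satisfies
$$2\,\E\Big[\max_kX_T^k\Big]\leq\frac{\log K}\eta+\frac{\kappa_d\,\eta T}2+C\eta^2T.$$
\end{proposition}

\begin{proof}
Fix the seed of the adversary. The probability of a sequence $(I_t,s_t)_{t<T}$ is $\prod_tb_t(I_t)a_t(s_t)$. Specifying all the observations of the adversary fixes every $a_t$, $b_t$, $I_t$ and $D_t$, and constrains each $s_t$ separately. Hence, given $\Gc_T$, the vectors $s_t$ are independent with laws $a_t(\,\cdot\,|Y_t,Z_t)$. We have $e^{\eta s}=(1+\varepsilon s)\cosh\eta$ for $s=\pm1$, and $\log\cosh\eta\leq\eta^2/2$. The conditional Jensen inequality therefore gives
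\begin{align}\label{eq:jensen}
\eta\,\E\Big[\max_kS^k\Big]\leq\E\log\sum_ke^{\eta S^k}\leq\frac{\eta^2T}2+\E\log\sum_k\prod_{t<T}U_t^k.
\end{align}

Let $d\geq1$, and define
$$M_0^k=1,\qquad M_{t+1}^k=M_t^k\,\frac{B_t^k}{A_t^k}\,\frac{(U_t^k/B_t^k)^p}{R_t^k}.$$
Conditioning first on $Y_t$, we see that $M^k$ is a $(\Gc_t)$-martingale. Since $\lambda/p'=1/p$, we have
$$\prod_{t<T}U_t^k=(M_T^k)^{1/p}(w_T^k)^{1/p'}.$$
By H\"older's inequality and $\E\log\sum_kM_T^k\leq\log K$,
\begin{align}\label{eq:holder}
\E\log\sum_k\prod_{t<T}U_t^k\leq\frac{\log K}p+\frac{\E\log W_T}{p'}=\log K+\frac1{p'}\sum_{t<T}\E\log\frac{W_{t+1}}{W_t}.
\end{align}

We now expand in $\varepsilon$. The remainders are uniform, because $A_t^k,B_t^k,U_t^k\in[\frac12,\frac32]$ and $\lambda\in(\frac34,1)$. From $U_t^k/B_t^k=1+\varepsilon\zeta_t^k/B_t^k$, $\E_t[\zeta_t^k|Y_t]=0$ and $\lambda(p-1)=1$, we get
$$(R_t^k)^\lambda=1+\frac p2\varepsilon^2\,\E_t[(\zeta_t^k)^2\,|\,Y_t]+O(\varepsilon^3).$$
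Since $\E_tB_t^k=A_t^k$, it follows that
\begin{align*}
\E_t\big[B_t^k(A_t^kR_t^k)^\lambda\big]&=(A_t^k)^{p'}+\frac p2\varepsilon^2\,\E_t[(\zeta_t^k)^2]+O(\varepsilon^3)\\
&=1+p'\varepsilon\mu_t^k+\frac{p'\varepsilon^2}{2\lambda}\Big(\lambda^2(\mu_t^k)^2+\E_t[(\zeta_t^k)^2]\Big)+O(\varepsilon^3).
\end{align*}
We average over $k\sim b_t$, and use $\log x\leq x-1$, Proposition \ref{prop:oneround} and $\varepsilon=\eta+O(\eta^3)$. This gives
\begin{align*}
\frac1{p'}\E_t\log\frac{W_{t+1}}{W_t}&\leq\varepsilon\,\E_t[s_t^{I_t}]+\frac{\varepsilon^2}{2\lambda}\big(\lambda^2v_t+\pi_t\big)+O(\varepsilon^3)\\
&\leq\eta\,\E_t[s_t^{I_t}]+\frac{\eta^2}2(\kappa_d-1)+O(\eta^3).
\end{align*}
Together with \eqref{eq:jensen}, \eqref{eq:holder} and \eqref{eq:signed}, this proves the result for $d\geq1$.

For $d=0$, the last term of \eqref{eq:jensen} equals $\E\log W_T$, and $\E_t\log(W_{t+1}/W_t)\leq\varepsilon\,\E_t[s_t^{I_t}]$. We conclude in the same way.
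\end{proof}

If $T\geq8\log K$, the choice $\eta=\sqrt{2\log K/(\kappa_dT)}$ is admissible and gives \eqref{eq:upper}. Otherwise \eqref{eq:upper} holds because the regret is at most $T$.

\begin{rmk}
Propositions \ref{prop:oneround} and \ref{prop:upper} only use that $Z_t$ is a function of $J_t$ with at most $2^d$ values, and that the forecaster is told which function it is. So \eqref{eq:upper} remains true if the adversary may openly ask any $d$ yes-or-no questions about $J_t$ and receives the answers in private.
\end{rmk}

With secret looks the forecaster cannot compute $R_t^k$. He can, however, apply the classical linear update of \cite{LW,CMS} to the announced means $\hat a_t(k)=\E_t[J_t^k]$.

\begin{proposition}\label{prop:uppersecret}
Let $\eta=4\sqrt{\log K/T}$, and let $b_t(k)$ be proportional to
$$w_t^k=\prod_{j<t}\big(1+(e^\eta-1)\hat a_j(k)\big).$$
Then $\E[\max_kX_T^k]\leq\sqrt{T\log K}$, even if the adversary observes all past rewards.
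\end{proposition}

\begin{proof}
Let $G_t^k=\sum_{j<t}J_j^k$ and $W_t=\sum_kw_t^k$. The process $M_t^k=e^{\eta G_t^k}/w_t^k$ is a martingale with mean one, and $\eta\max_kG_T^k\leq\log\sum_kM_T^k+\log W_T$. With $x_t=\sum_kb_t(k)\hat a_t(k)=\E_t[J_t^{I_t}]$, Hoeffding's lemma gives
$$\log\frac{W_{t+1}}{W_t}=\log\big(1+(e^\eta-1)x_t\big)\leq\eta x_t+\frac{\eta^2}8.$$
Hence the regret is at most $2\log K/\eta+\eta T/8=\sqrt{T\log K}$.
\end{proof}

\section{Lower bound by coupling consecutive blocks}

We now construct strategies of the adversary. We say that such a strategy \emph{forces} $R$ if the expected regret is at least $R$ against every strategy of the forecaster. The following classical product argument (see e.g.\ \cite{CFHHSW,HKW}) allows us to work with a fixed number of actions. It applies to both versions of the game.

\begin{lemma}\label{lem:product}
Let $K_0\geq2$ and $c\geq0$. Suppose that, with $K_0$ actions and for every large horizon $T_0$, some strategy forces $c\sqrt{T_0\log K_0}$. Then, as $K\to\infty$ and $T/\log K\to\infty$, some strategy forces $(c-o(1))\sqrt{T\log K}$.
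\end{lemma}

\begin{proof}
Let $j=\lfloor\log K/\log K_0\rfloor$ and $T_0=\lfloor T/j\rfloor$. Both tend to infinity. Label the actions by elements of $[K_0]^j$, using every label at least once. The adversary plays $j$ independent copies of the given strategy one after another, and gives zero rewards in the remaining rounds. In the $l$-th copy, an action labelled $(k_1,\dots,k_j)$ receives the reward of $k_l$. The regret is the sum of the regrets of the copies. In each copy the forecaster induces a strategy of the small game, whose seed includes the earlier history. So the expected regret is at least $jc\sqrt{T_0\log K_0}$.
\end{proof}

We will also use the central limit theorem in the following uniform form.

\begin{lemma}\label{lem:clt}
Fix $K$. Let $x_1,\dots,x_m$ be independent centered random vectors in $[-2,2]^K$, with average covariance $\Gamma$. Then the $\Wc_1$-distance between the law of $m^{-1/2}\sum_tx_t$ and $\Nc(0,\Gamma)$ tends to $0$ as $m\to\infty$, uniformly over the laws of the $x_t$.
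\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples along which $\Gamma$ converges to some $\Gamma_\infty$. By the Lindeberg--Feller theorem, both laws converge weakly to $\Nc(0,\Gamma_\infty)$. Their second moments are bounded, so they also converge in $\Wc_1$, a contradiction.
\end{proof}

\subsection{Open looks}

Let $d\geq1$, and set
$$\pi_*=\frac12\Big(1-\frac1N\Big),\qquad v_*=\frac{\pi_*}{\lambda^2},\qquad\theta=\frac{n\delta}2=1-\sqrt{\frac{n+1}N},\qquad\phi=\frac{v_*}{1-\theta}.$$
We have $\phi\in(0,1)$, because $v_*=\frac{N-1}{2(N-\gamma)}<\frac59$ and $1-\theta>\frac1{\sqrt2}$.

A \emph{script} $\Omega$ consists of a mode in $\{1,2\}$ and, for each action $k$, a type $\tau^k\in\F_2^{d+1}$ and a sign $\epsilon^k\in\{\pm1\}$. We define a law $\nu$ on scripts. The signs are independent, uniform, and independent of the rest. The mode equals $2$ with probability $\phi$. Given the mode, the types are independent, with the following law.
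\begin{enumerate}[(1)]
\item In mode $1$, $\tau^k$ is uniform on the $N$ nonzero vectors.
\item In mode $2$, $\tau^k=0$ with probability $1-\theta$. Otherwise it is uniform on the $n$ nonzero vectors of a fixed subspace of dimension $d$.
\end{enumerate}
By \eqref{eq:delta}, $\theta-\theta^2/n+\lambda^2(1-\theta)=1-1/N$. Therefore, for $k\neq i$,
\begin{align}\label{eq:types}
\nu(\tau^k=0)=v_*,\qquad\nu\big(\tau^k\notin\{0,\tau^i\}\big)=(1-\phi)\Big(1-\frac1N\Big)+\phi\Big(\theta-\frac{\theta^2}n\Big)=\pi_*.
\end{align}

To play the script $\Omega$, the adversary chooses the law $a_\Omega$ of the vector
$$s^k=\epsilon^k(-1)^{\tau^k\cdot\xi},\qquad\xi\text{ uniform on }\F_2^{d+1}.$$
After seeing $I$, he selects by a fixed rule at most $d$ actions whose types, together with $\tau^I$, span all the types present. This is possible in mode $1$ because $\tau^I\neq0$, and in mode $2$ because the types lie in a space of dimension $d$. By looking at these actions he learns the whole vector $s$. We split it as $s=V+P+H$, where
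$$V^k=s^k\1_{\tau^k=0},\qquad P^k=s^k\1_{\tau^k=\tau^I\neq0},\qquad H^k=s^k\1_{\tau^k\notin\{0,\tau^I\}}.$$
Here $V$ is a function of $\Omega$, $P$ is a function of $(\Omega,Y)$, and $H$ is centered under $a_\Omega(\,\cdot\,|Y)$.

\begin{proposition}\label{prop:lower}
Fix $d\geq1$ and $K\geq2$. For all large $T$, some strategy of the adversary forces
$$\Big(\frac{\sqrt{\kappa_d}}2\,g_K-C(\log K)^{1/4}\Big)\sqrt T.$$
\end{proposition}

\begin{proof}
Let $L=\lceil\sqrt{\log K}\rceil$. By giving zero rewards in fewer than $L$ rounds, we may assume that $T=Lm$. We divide the rounds into $L$ consecutive blocks of length $m$, and write $V_{(l)}$ and $H_{(l)}$ for the sums of $V_t$ and $H_t$ over block $l$. Below, $o(1)$ refers to $m\to\infty$ and is uniform in the strategy of the forecaster.

\emph{Step 1: the strategy.} The scripts of the first block are drawn from $\nu^{\otimes m}$. At the end of block $l<L$, the adversary computes the law $\varrho_l$ that $H_{(l)}$ has when the vectors $s_t$ of that block are independent with laws $a_{\Omega_t}(\,\cdot\,|Y_t)$. He chooses a coupling of $\varrho_l$ and $\nu^{\otimes m}$ that minimizes the expectation of $|H_{(l)}-\lambda V_{(l+1)}|$. He then draws the $m$ scripts of block $l+1$ from the conditional law of this coupling, given the value of $H_{(l)}$ that he has observed. All the sets involved are finite, and the construction does not depend on the strategy of the forecaster.

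Fix such a strategy together with its seed, and let $\Fc_t=\sigma(\Omega_j,Y_j:j<t)$. This $\sigma$-field contains all that the forecaster has seen before round $t$. We claim that, given $\Fc_{(l-1)m}$, the probability of a sequence $(\Omega_t,I_t,s_t)$ in block $l$ is
\begin{align}\label{eq:blocklaw}
\prod_{t\text{ in block }l}\nu(\Omega_t)\,b_t(I_t)\,a_{\Omega_t}(s_t).
\end{align}
This is clear for $l=1$. Suppose that it holds for $l$. Since $b_t$ is $\Fc_t$-measurable, the vectors $s_t$ of block $l$ are independent given $\Fc_{lm}$, with laws $a_{\Omega_t}(\,\cdot\,|Y_t)$. So $\varrho_l$ is the conditional law of $H_{(l)}$ given $\Fc_{lm}$. Consequently the scripts of block $l+1$ have conditional law $\nu^{\otimes m}$, which gives \eqref{eq:blocklaw} for $l+1$.

In particular, given $\Fc_t$, the script $\Omega_t$ has law $\nu$ and is independent of $I_t$. Its signs are uniform, so $\E[s_t^{I_t}]=0$. By \eqref{eq:signed}, the regret equals $\frac12\E[\max_kS^k]$. We write
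\begin{align}\label{eq:decomp}
S=\sum_{t<T}Q_t+\sum_{l=1}^{L-1}\big(H_{(l)}-\lambda V_{(l+1)}\big)+H_{(L)}-\lambda V_{(1)},\qquad Q_t:=(1+\lambda)V_t+P_t.
\end{align}

\emph{Step 2: the error terms.} Let $\Gamma_t=\E[H_tH_t^\top|\Fc_{t+1}]$, and let $\Gamma$ be the average of $\Gamma_t$ over block $l$. The signs are independent and $H_t^{I_t}=0$, so \eqref{eq:types} gives
$$\E[\Gamma_t\,|\,\Fc_t]=\pi_*\big(Id-\mathrm{diag}(b_t)\big).$$
We have $|\Gamma_t|\leq K$ and $|\mathrm{diag}(b_t)|\leq1$. By orthogonality of martingale differences,
$$\E|\Gamma-\pi_*Id|\leq\pi_*+K/\sqrt m.$$
Using the same standard normal vector for both Gaussian laws, we also have
$$\Wc_1\big(\Nc(0,\Gamma),\Nc(0,\pi_*Id)\big)\leq|\Gamma^{1/2}-\sqrt{\pi_*}\,Id|\leq|\Gamma-\pi_*Id|/\sqrt{\pi_*}.$$
Under $\nu$, the vector $\lambda V$ is centered with covariance $\lambda^2v_*Id=\pi_*Id$. We apply Lemma \ref{lem:clt} to $H_{(l)}$ and to $\lambda V_{(l+1)}$, conditionally on $\Fc_{lm}$. By the optimality of the coupling and the triangle inequality,
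$$\E|H_{(l)}-\lambda V_{(l+1)}|\leq(1+o(1))\sqrt m.$$
Each coordinate of $V_{(1)}$ is a sum of $m$ independent centered variables in $[-1,1]$, and the same is true of $H_{(L)}$ given $\Fc_T$. Hence $\E\max_kV_{(1)}^k$ and $\E\max_k(-H_{(L)}^k)$ are at most $\sqrt{2m\log K}$. By \eqref{eq:decomp},
\begin{align}\label{eq:errors}
\E\Big[\max_kS^k\Big]\geq\E\Big[\max_k\sum_{t<T}Q_t^k\Big]-\Big(\sqrt L+2\sqrt{2\log K/L}+o(1)\Big)\sqrt T.
\end{align}

\emph{Step 3: the main term.} In each round we add a fictitious action, whose type and sign are drawn afresh according to the mode of that round. Let $\widetilde Q_t$ be the vector $Q_t$ with its coordinate $I_t$ replaced by the value of $(1+\lambda)V+P$ for the fictitious action. Condition on $\Fc_t$, on $I_t$ and on the earlier fictitious actions. The $K$ actions entering $\widetilde Q_t$ are all different from the chosen one, and the types and signs of the $K+1$ actions are exchangeable. Thus the conditional law of $\widetilde Q_t$ is always the same, and the vectors $\widetilde Q_t$ are independent and identically distributed.

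They are centered and have uncorrelated coordinates. By \eqref{eq:types}, the variance of each coordinate is
$$(1+\lambda)^2v_*+(1-v_*-\pi_*)=1+2\lambda v_*=\kappa_d.$$
The vectors $Q_t-\widetilde Q_t$ are martingale differences of norm at most $4$, so $\E|\sum_t(Q_t-\widetilde Q_t)|\leq4\sqrt T$. Lemma \ref{lem:clt} now gives
$$\E\Big[\max_k\sum_{t<T}Q_t^k\Big]\geq\big(\sqrt{\kappa_d}\,g_K-4-o(1)\big)\sqrt T.$$
Together with \eqref{eq:errors} and the choice of $L$, this proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:open}]
The bound \eqref{eq:upper} was proved in Section 4. For $d\geq1$, we apply Lemma \ref{lem:product} to the strategy of Proposition \ref{prop:lower} with $K_0$ actions, and let $K_0\to\infty$. Since $g_{K_0}/\sqrt{\log K_0}\to\sqrt2$, we obtain the matching lower bound. For $d=0$, independent uniform rewards force $(g_{K_0}/2-o(1))\sqrt{T_0}$ by Lemma \ref{lem:clt}, and we conclude in the same way.
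\end{proof}

\begin{example}
Let $d=1$. In mode $1$, two fair signs are tossed, and each action follows, up to an announced sign, the first, the second or their product. The forecaster learns a third of the rewards and the adversary learns all of them, so $(v,\pi)$ is close to $(0,\frac23)$ for uniform $b$ and large $K$. In mode $2$, a fraction $\theta=1-\sqrt{2/3}\approx0.184$ of the actions follow a single fair sign, and the others are deterministic. The forecaster usually misses this sign, and $(v,\pi)$ is close to $(1-\theta,\theta(1-\theta))$. Both points give equality in Proposition \ref{prop:oneround}. The adversary uses mode $2$ in a fraction $\phi\approx0.645$ of the rounds.
\end{example}

\subsection{Secret looks}

When $D_t$ is hidden, the adversary can spend all his looks on one group of actions, and use the other groups as decoys.

\begin{proposition}\label{prop:lowersecret}
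Let $K_1\geq2$, $L=\lceil\log K_1\rceil$ and $K=LK_1$. With one secret look per round, some strategy forces $(g_{K_1}-1-o(1))\sqrt{T/2}$ as $T\to\infty$.
\end{proposition}

\begin{proof}
We may assume that $T$ is even. Label the actions by $(l,k)\in[L]\times[K_1]$, and call $l$ the group. The adversary draws a uniform group $l^*$ once and for all, and plays the rounds in pairs.

In the first round of a pair, he draws $\epsilon$ uniformly from $\{\pm1\}^{K_1}$ and chooses the law of $s^{(l,k)}=\epsilon^k\xi^l$, where $\xi$ is uniform on $\{\pm1\}^L$. He looks at the action $(l^*,1)$ and learns $\xi^{l^*}$. In the second round, he chooses the Dirac mass at $(\epsilon^k\tilde\xi^l)_{l,k}$. Here the $\tilde\xi^l$ are fresh uniform signs, except that $\tilde\xi^{l^*}=\xi^{l^*}$ if the forecaster did not play in group $l^*$ in the first round.

Suppose that the forecaster is successively shown $\epsilon$, the coordinate of $\xi$ for the group he has chosen, and $\tilde\xi$. These variables determine his observations. Each of them is uniform given $l^*$, his actions so far and all that he was shown before. Hence his rewards have mean zero, and his actions are independent of $l^*$.

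For the $j$-th pair, let $x_j=\xi^{l^*}\epsilon$, and let $\iota_j$ be the indicator of $\tilde\xi^{l^*}\neq\xi^{l^*}$. Then $\E\iota_j=1/(2L)$. Given $l^*$ and the earlier pairs, $x_j$ is uniform on $\{\pm1\}^{K_1}$ and independent of $\iota_j$. The action $(l^*,k)$ receives $2(1-\iota_j)x_j^k$ in this pair, so by \eqref{eq:signed} the regret is at least
$$\E\max_k\sum_jx_j^k-\E\max_k\sum_j\iota_jx_j^k.$$
The first term is $(g_{K_1}-o(1))\sqrt{T/2}$. For $\eta>0$, the process $\exp(\eta\sum_j\iota_jx_j^k-\frac{\eta^2}2\sum_j\iota_j)$ is a supermartingale. Summing over $k$ and using Jensen's inequality, we bound the second term by
$$\inf_{\eta>0}\Big(\frac{\log K_1}\eta+\frac{\eta T}{8L}\Big)=\sqrt{\frac{T\log K_1}{2L}}\leq\sqrt{T/2}.$$
This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:secret}]
The upper bound is Proposition \ref{prop:uppersecret}. Since $\Rc_d^{\rm sec}\geq\Rc_1^{\rm sec}$ for $d\geq1$, the lower bound follows from Proposition \ref{prop:lowersecret} and Lemma \ref{lem:product}, because $g_{K_1}/\sqrt{2\log(LK_1)}\to1$ as $K_1\to\infty$.
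\end{proof}

\end{document}
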